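# Symmetric convex multicategory losses: Local comparisons vs. linear excess risk bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary hinge loss is Fisher-consistent, and its excess risk bounds the excess classification error linearly. We determine how many classes the terms of a multicategory loss must involve to retain these properties. We consider nonnegative convex losses on $m\ge3$ classes that are invariant under relabeling, with any number of scores per class and any decoder. First, a piecewise linear loss of this kind is never Fisher-consistent if each of its kinks involves at most $m-2$ classes, whereas $m-1$ classes suffice. Second, among normalized sums of convex terms that each involve at most $k$ classes, $2\le k\le m-1$, the best calibration function has exact order $\varepsilon^{2-2^{k+1-m}}$ as $\varepsilon\to0$ with $m$ fixed. The losses attaining this order depend on $\varepsilon$. Third, take a fixed loss with one score per class, whose convex terms depend only on score differences and each omit a class. Its calibration function is at most quadratic, which is the order attained by the pairwise coherence loss. Finally, let $m\ge9$ and let relabeling act on the scores by arbitrary signed permutations. Then a consistent hinge loss whose kinks each involve at most $m-2$ scores needs $m(m-1)/2$ scores, the number used by the one-versus-one method.

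*Keywords:* Multiclass margin classification; Fisher consistency; Multicategory hinge losses; Coherence losses; Calibration functions

## 1. Introduction

In binary classification, the hinge loss is piecewise linear and Fisher-consistent, and its excess risk is an upper bound on the excess classification error [1]. These properties have proved hard to combine when there are more classes. The hinge losses of Weston and Watkins [21] and of Crammer and Singer [3] compare scores two at a time, and both are inconsistent [13,19,23]. The consistent hinge losses in [6,7,12] have kinks whose positions depend on the scores of all classes.

Zhang et al. [24] organized multicategory losses into pairwise, maximum pairwise and constrained comparisons, and smoothed each with the coherence function of [25]. At positive temperature all three constructions are consistent. At zero temperature only the constrained comparison remains so. This leaves open whether the failure is due to the particular formulas. One might hope to repair it with more kinks, comparisons of three or more classes, extra scores, or a better decoder. The question also matters when there are many classes, because losses trained on a few sampled classes per step are built from local comparisons.

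In this paper we show that the obstruction is locality itself, combined with convexity and symmetry. We also determine the exact order of its cost.

### 1.1. Multicategory losses and their width

Let $m\ge3$ and $[m]=\{1,\dots,m\}$. A score vector is $\mathbf g=(g_0,g_1,\dots,g_m)$. The block $g_j\in\mathbb R^r$ belongs to class $j$, and the block $g_0\in\mathbb R^{r_0}$ is shared. The dimensions are arbitrary, and we call the usual case $r_0=0$, $r=1$ *scalar*. A permutation $\sigma$ of $[m]$ acts by $(\sigma\mathbf g)_0=g_0$ and $(\sigma\mathbf g)_{\sigma(j)}=g_j$.

**Definition 1.** A *loss* is a vector $\boldsymbol\psi=(\psi_1,\dots,\psi_m)$ of finite, nonnegative, convex functions of $\mathbf g$. It is *symmetric* if $\psi_{\sigma(c)}(\sigma\mathbf g)=\psi_c(\mathbf g)$ for all $\sigma$, $c$ and $\mathbf g$. A *decoder* $\phi$ is any map from score vectors to $[m]$.

In the scalar case this is the symmetry of the class $\Psi$ in [24]. We say that a function *involves* class $j$ if it depends on $g_j$.

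**Definition 2.** A loss has *width* $k$ if each $\psi_c$ is a finite sum of convex terms that each involve at most $k$ classes. It is a *hinge loss* if there are finitely many hyperplanes, called its *kinks*, such that every $\psi_c$ is affine on each component of their complement.

Thus one-versus-all losses have width 1, and pairwise comparisons $\sum_{j\ne c}\eta(g_c-g_j)$ with convex $\eta$ have width 2. Averaging a convex function of the true class and $k-1$ uniformly sampled other classes gives width $k$. The kinks of the losses in [3,21] involve two classes each. A loss defined under a sum-to-zero constraint is read as a function of the centered scores, so each term of a constrained comparison involves all $m$ classes.

For a vector $P$ of conditional class probabilities, put

$$
R_P(\mathbf g)=\sum_cP_c\psi_c(\mathbf g),\qquad H(P)=\inf_{\mathbf g}R_P(\mathbf g),\qquad E_P(\mathbf g)=R_P(\mathbf g)-H(P).
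$$

The function $H$ is concave. We write $\mathbf u$ for the uniform distribution. For a symmetric loss, $H(\mathbf u)=\max_PH(P)$, and we use this number to measure the scale of the loss.

**Definition 3.** The pair $(\boldsymbol\psi,\phi)$ is *Fisher-consistent* if, whenever $P$ has positive entries and a unique most probable class, $\phi$ maps every minimizer of $R_P$ to that class. Its *calibration function* [15,18] is

$$
\delta(\varepsilon)=\inf\Big\{E_P(\mathbf g):\ \max_cP_c-P_{\phi(\mathbf g)}\ge\varepsilon\Big\},
$$

where the infimum is over both $P$ and $\mathbf g$.

Consider a bound

$$
\text{excess classification error}\le C\,(\text{excess surrogate risk})^\alpha \tag{1}
$$

that holds for all distributions and all measurable score functions. Applied to a one-point input space, it gives $\delta(\varepsilon)\ge(\varepsilon/C)^{1/\alpha}$. Upper bounds on $\delta$ therefore limit the exponent in (1).

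Earlier inconsistency results for multicategory hinge losses treat particular losses or templates [5,13,19,20,23,24]. Ramaswamy and Agarwal [16] proved a lower bound for all consistent convex losses, but it concerns the number of scores and does not restrict how they interact.

Frongillo and Waggoner [10] showed that consistent hinge losses achieve $\alpha=1$. They also showed that local smoothness and strong convexity force $\alpha\le1/2$. Cao et al. [2] then obtained $\alpha=1$ with smooth losses that are not strongly convex. Mohri and Zhong [14] have proposed pairwise sums with a linear core as a route to linear rates. Our bounds make no smoothness or curvature assumption.

### 1.2. Contributions and outline

We first prove that a Fisher-consistent symmetric hinge loss must have a kink involving at least $m-1$ classes, and that this number is attained.

Our main result gives the best order of calibration among normalized symmetric losses of each width $k\ge2$, when the loss may be chosen for the accuracy $\varepsilon$. For $k=m-1,m-2,m-3,m-4,\dots$ the orders are

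$$
\varepsilon,\quad \varepsilon^{3/2},\quad \varepsilon^{7/4},\quad \varepsilon^{15/8},\ \dots
$$

For a fixed symmetric scalar loss whose convex terms depend on score differences, omitting one class from each term already forces $\alpha\le1/2$. We then show, for $m\ge9$, that symmetric methods with general scores and local terms cannot escape these obstructions with fewer scores than one-versus-one.

Section 2 treats hinge losses and Section 3 treats calibration functions. Section 4 considers general scores and examines the assumptions. We conclude in Section 5. The proofs are collected in the appendices.

## 2. A general result on hinge losses

**Theorem 4.** *Let $\boldsymbol\psi$ be a symmetric hinge loss. Assume that either*

(a) *the equation of each kink involves at most $m-2$ classes; or*

(b) *the loss is scalar, and the equation of each kink involves at most $m-1$ classes and has coefficients that sum to zero.*

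*Then there is a relatively open subset of the probability simplex on which the set of minimizers of $R_P$ is nonempty and independent of $P$. Each of the classes $1,\dots,m-1$ is the unique most probable class somewhere in this subset. In particular, $\boldsymbol\psi$ is not Fisher-consistent for any decoder.*

The proof is given in Appendix B. Since the whole set of minimizers is constant, selecting a special minimizer, such as the one of least norm, does not help.

The theorem restricts only the kinks. It therefore covers convex losses obtained by taking maxima or ordered weighted sums of pairwise hinges. Case (b) cannot be extended to $m$ classes, because of the loss of Lee et al. [12]. Case (a) is sharp as well.

**Proposition 5.** *The scalar symmetric hinge loss*

$$
\psi_c(\mathbf g)=\sum_{j\ne c}(1+g_j-g_c)_++m\sum_{l=1}^m\Big(\sum_{j\ne l}g_j-1\Big)_++m^2\sum_{j=1}^m\operatorname{dist}(g_j,[0,1])
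$$

*has width $m-1$, and its kinks involve at most $m-1$ classes. With the argmax decoder, $\delta(\varepsilon)\ge\varepsilon$.*

The proof is given in Appendix C.2.

## 3. Calibration functions of losses of limited width

### 3.1. Methodology

Suppose the classes in a set $B$ are tied for the largest probability. Good calibration requires that their scores can be pulled apart at little cost in risk.

A term that omits a class of $B$ cannot distinguish such a movement from a common shift of the scores that it sees. Convexity and symmetry then make a common shift of all scores in $B$ cheap as well. Near a larger tie, this shift changes the losses of the labels in $B$ relative to the remaining tied label. Thus $H$ must bend sharply all along a line segment. A bounded concave function can bend only by a limited total amount, which gives the upper bound.

Each application of this argument removes one class from the tie and squares the scale. It can be repeated as long as the smaller tie has more than $k$ classes. Our matching construction also discards classes in stages, squaring its resolution at each stage.

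### 3.2. The optimal exponent

**Theorem 6.** *Let $2\le k\le m-1$ and $J=m-1-k$.*

(i) *Every symmetric loss of width $k$, with any decoder, satisfies for each $\nu=0,\dots,J$*

$$
\delta(\varepsilon)\le m\,(33m^6)^\nu H(\mathbf u)\,\varepsilon^{\,2-2^{-\nu}}\qquad\text{for }0<\varepsilon\le(4m^3)^{-2^\nu}. \tag{2}
$$

(ii) *For every $\varepsilon\in(0,1]$ there are a symmetric loss of width $k$ and a decoder such that*

$$
H(\mathbf u)\le1\qquad\text{and}\qquad\delta(\varepsilon)\ge\frac{\varepsilon^{\,2-2^{-J}}}{800m^5}.
$$

*The number of scores of this loss depends only on $m$ and $k$.*

*Consequently, for fixed $m$, the supremum of $\delta(\varepsilon)$ over symmetric losses of width $k$ with $H(\mathbf u)\le1$ and over all decoders has exact order $\varepsilon^{2-2^{k+1-m}}$ as $\varepsilon\to0$.*

The proof is given in Appendix C. By (i), a symmetric loss of width $m-2$ has $\alpha\le2/3$ in (1). The limit on $\alpha$ approaches $1/2$ exponentially fast in $m-k$.

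**Remark 1.** The loss in (ii) depends on $\varepsilon$ and has of order $m^J$ scores per class. It shows that the exponent in the uniform bound (2) is optimal, and is not intended as a practical method.

**Remark 2.** The proof of (i) bounds differences of $H$, so it also applies to any symmetric loss that has the same $H$ as a symmetric loss of width $k$. This allows slack variables. For example, the multiclass $\mathcal C$-loss of [24] equals

$$
\min_{\xi_c}\Big\{\xi_c-T+T\sum_j\exp\frac{\mathbb I_{\{j\ne c\}}+g_j-g_c-\xi_c}{T}\Big\}.
$$

Treating $\xi_c$ as a second score of class $c$ gives a loss of width 2 with the same $H$.

### 3.3. Comparison losses and the coherence function

The usual relative margin losses have one score per class and depend only on differences of scores. For each fixed loss of this form the obstruction is stronger.

**Theorem 7.** *Let $\boldsymbol\psi$ be a scalar symmetric loss. Assume that each $\psi_c$ is a finite sum of convex terms, each of which depends only on score differences and involves at most $m-1$ classes. Then there are $C,\varepsilon_0>0$, depending on $\boldsymbol\psi$, such that every decoder has*

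$$
\delta(\varepsilon)\le C\varepsilon^2\qquad\text{for }0<\varepsilon\le\varepsilon_0.
$$

In particular, for $m\ge3$, no pairwise comparison with a nonnegative convex $\eta$ satisfies (1) with $\alpha>1/2$. This includes pairwise sums with a linear core.

The quadratic order is attained by the pairwise coherence loss of [24],

$$
G_T(\mathbf g,c)=T\sum_{j\ne c}\log\Big[1+\exp\frac{1+g_j-g_c}{T}\Big],\qquad T>0.
$$

Quadratic bounds for smooth losses are standard (see [15,23]), and we record the one we need.

**Proposition 8.** *With the argmax decoder, $G_T$ satisfies $\delta(\varepsilon)\ge2T\varepsilon^2/(m+2)$.*

Both results are proved in Appendix D. Within the class of Theorem 7, the coherence loss has the best possible exponent, while every hinge loss in that class with piecewise linear terms is inconsistent by Theorem 4.

## 4. General scores and the role of the assumptions

Scores need not belong to single classes. The one-versus-one method has a score $g_{ij}=-g_{ji}$ for each pair and uses the loss

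$$
\psi_c(\mathbf g)=\sum_{j\ne c}(1-g_{cj})_+. \tag{3}
$$

To include such methods, call a loss on $\mathbb R^d$ *equivariant* if $\psi_{\sigma(c)}(\sigma\mathbf g)=\psi_c(\mathbf g)$ for some action of the symmetric group by signed permutation matrices.

**Theorem 9.** *Let $m\ge9$, and let $\boldsymbol\psi$ be an equivariant loss on $\mathbb R^d$ with $d<m(m-1)/2$.*

(i) *If $\boldsymbol\psi$ is a hinge loss whose kinks each involve at most $m-2$ coordinates, then it is not Fisher-consistent for any decoder.*

(ii) *If each $\psi_c$ is a finite sum of convex terms in at most $k$ coordinates, where $3\le k\le m-2$, then (2) holds for $\nu=0,\dots,m-1-k$ and every decoder.*

*The threshold on $d$ is sharp: the loss (3), decoded by counting pairwise wins, has $d=m(m-1)/2$ and $\delta(\varepsilon)\ge\varepsilon$.*

The consistency of pairwise voting goes back to Friedman [9]. The use of subgroups of small index to analyze a symmetric formulation follows Yannakakis [22].

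The next proposition shows that neither symmetry nor convexity of the individual terms can be dropped.

**Proposition 10.** *With the argmax decoder, both of the following scalar losses satisfy $\delta(\varepsilon)\ge\varepsilon$:*

(i) $\psi_c(\mathbf g)=\sum_{j\ne c}(1+g_j-g_{j+1})_+$, *where* $g_{m+1}=g_1$;

(ii) $\psi_c(\mathbf g)=\sum_{j\ne c}(g_j)_++\frac12\big(\sum_jg_j-m-1\big)^2$.

Both are variants of the loss of Lee et al. [12]. The first is a pairwise hinge loss that is not symmetric. The second is symmetric and convex, and expanding the square writes it as a sum of pairwise terms, some of which are not convex. The proofs for this section are given in Appendix E. Table 1 summarizes the results.

**Table 1.** Best calibration of convex losses. The first three rows concern symmetric losses in the sense of Definition 1.

| Class of losses | Best calibration | Result |
|---|---|---|
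| Hinge, kinks in at most $m-2$ classes | inconsistent | Theorem 4 |
| Width $k$, $2\le k\le m-1$, normalized, chosen for $\varepsilon$ | order $\varepsilon^{2-2^{k+1-m}}$ | Theorem 6 |
| Fixed scalar loss, terms in differences of at most $m-1$ scores | order $\varepsilon^2$ | Theorem 7, Proposition 8 |
| Equivariant hinge, $m(m-1)/2$ scores, one score per term | linear | Theorem 9 |
| Pairwise hinge without symmetry | linear | Proposition 10 |

## 5. Conclusion

We have shown that the inconsistency of pairwise hinge losses follows from convexity, symmetry and locality alone. For symmetric convex losses of limited width we have found the optimal order of calibration. Among fixed symmetric losses built from local comparisons of scalar scores, the square-root bound of the coherence loss has the best possible exponent.

Our results concern guarantees that follow from a small surrogate risk. They do not exclude that a particular regularized estimator is consistent for other reasons [5]. It remains open whether a single loss with finitely many scores can attain the exponent of Theorem 6 for all $\varepsilon$ at once when $k\le m-2$.

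## Appendix A. Three lemmas

For $B\subseteq[m]$ with $n=|B|\ge2$, let $\mathfrak S_B$ be the group of permutations that fix every class outside $B$. It is 2-transitive on $B$, and this is the only property of it that the proofs use. If the loss is symmetric and $P$ is constant on $B$, then $R_P$ is invariant under $\mathfrak S_B$.

Let $Z_B$ be the space of vectors $w\in\mathbb R^m$ that are supported on $B$ and sum to zero. We write $e_j$ for a unit vector and $\mathbf 1_B$ for the indicator vector of $B$.

We call $(P,B)$ a *tie* if $P$ has positive entries and $P_c=\max_jP_j$ for all $c\in B$. Then $P_c\ge1/m$ on $B$. For $0<s\le1/m$ define

$$
\Gamma_{P,B}(s)=\sup\{H(P)-H(P+w):\ w\in Z_B,\ \|w\|_\infty\le s\}.
$$

**Lemma 11.** *Fix $\mathbf g$ and $i\in B$, and let $\bar g=\frac1n\sum_{j\in B}g_j$. Let $\mathbf y^\pm$ be obtained from $\mathbf g$ by replacing every block $g_j$, $j\in B$, with*

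$$
\bar g\pm\frac{g_i-\bar g}{(n-1)^2}.
$$

*If a convex function $f$ does not involve some class $l\in B$, then, for $\sigma$ uniform on $\mathfrak S_B$,*

$$
f(\mathbf y^+)+f(\mathbf y^-)\le2\,\mathbb Ef(\sigma\mathbf g).
$$

*In the scalar case, the same holds if $f$ is convex and depends only on differences of scores in $B$.*

**Proof.** Put $h(\sigma)=(1-n\mathbb I_{\{\sigma(i)=l\}})/(n-1)$. Then $|h|\le1$ and $\mathbb Eh=0$, so $1\pm h$ are probability densities on $\mathfrak S_B$.

Let $j\in B\setminus\{l\}$. Given $\sigma(i)=l$, the index $\sigma^{-1}(j)$ is uniform on $B\setminus\{i\}$. Hence

$$
\mathbb E\big[h(\sigma)(\sigma\mathbf g)_j\big]=\frac1{n-1}\Big(\bar g-\frac{n\bar g-g_i}{n-1}\Big)=\frac{g_i-\bar g}{(n-1)^2}.
$$

Thus $\mathbb E[(1\pm h)\sigma\mathbf g]$ agrees with $\mathbf y^\pm$ outside block $l$. Jensen's inequality gives $f(\mathbf y^\pm)\le\mathbb E[(1\pm h)f(\sigma\mathbf g)]$, and we add the two inequalities.

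For the last assertion, $f(\mathbf y^\pm)=f(\mathbb E\sigma\mathbf g)\le\mathbb Ef(\sigma\mathbf g)$. □

**Lemma 12.** *Let the loss be symmetric and let $(P,B)$ be a tie. There are affine functions $\ell_c\le\psi_c$ and a linear functional $a$ on $\mathbb R^r$ such that*

$$
\sum_cP_c\ell_c\equiv H(P),\qquad \ell_c(\mathbf g)-\ell_{c'}(\mathbf g)=a(g_c)-a(g_{c'})\quad(c,c'\in B).
$$

*Moreover, for all $w\in Z_B$ and all $\mathbf g$,*

$$
\Big|\sum_cw_c\psi_c(\mathbf g)-\sum_cw_c\,a(g_c)\Big|\le m\|w\|_\infty E_P(\mathbf g). \tag{4}
$$

**Proof.** The conjugate of a sum of finite convex functions is the infimal convolution of their conjugates, and the infimum is attained [17, Theorem 16.4]. So there are vectors $z_c$ with $\sum_cz_c=0$ and $\sum_c(P_c\psi_c)^*(z_c)=-H(P)$. The functions

$$
\ell_c(\mathbf g)=\big[\langle z_c,\mathbf g\rangle-(P_c\psi_c)^*(z_c)\big]/P_c
$$

are affine minorants of the $\psi_c$ with the required weighted sum.

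Replacing $\ell_c(\mathbf g)$ by the average of $\ell_{\sigma(c)}(\sigma\mathbf g)$ over $\mathfrak S_B$ preserves these two properties. Afterwards, for $c\in B$, the constant term of $\ell_c$ and its coefficients on blocks outside $B$ do not depend on $c$. Its coefficient on $g_j$, $j\in B$, depends only on whether $j=c$. Let $a$ be the coefficient for $j=c$ minus the coefficient for $j\ne c$.

Finally, the functions $D_c=\psi_c-\ell_c$ are nonnegative and satisfy $\sum_cP_cD_c=E_P$. The left side of (4) equals $|\sum_{c\in B}w_cD_c(\mathbf g)|$, and $P_c\ge1/m$ on $B$. □

**Lemma 13.** *Let the loss be symmetric and let $(P,B)$ be a tie. Then $H(P+w)\le H(P)$ for $w\in Z_B$ with $\|w\|_\infty\le1/m$. Every decoder satisfies $\delta(s)\le\Gamma_{P,B}(s)$ for $0<s\le1/m$.*

**Proof.** Let $\zeta>0$. Averaging a near-minimizer over $\mathfrak S_B$ gives an invariant $\mathbf g$ with $E_P(\mathbf g)\le\zeta$. The values $\psi_c(\mathbf g)$, $c\in B$, are equal, so $R_{P+w}(\mathbf g)\le H(P)+\zeta$. This proves the first assertion.

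Choose $i\in B$ with $i\ne\phi(\mathbf g)$ and $j\in B\setminus\{i\}$, and put $w=s(e_i-e_j)$. Under $P+w$, the probability of class $i$ exceeds that of $\phi(\mathbf g)$ by at least $s$. Therefore $\delta(s)\le E_{P+w}(\mathbf g)\le\Gamma_{P,B}(s)+\zeta$. □

## Appendix B. The proof of Theorem 4

We use the standard finite representation of a hinge loss (cf. [8]). The set $\{z:z\ge\boldsymbol\psi(\mathbf g)\text{ for some }\mathbf g\}$ is an upward closed polyhedron in $\mathbb R^m_+$. It therefore equals $\operatorname{conv}V+\mathbb R^m_+$ for a finite set $V$.

For $P$ with positive entries, let $V_P$ be the set of minimizers of $\langle P,\cdot\rangle$ on $V$. Then:

- $\mathbf g$ minimizes $R_P$ if and only if $\boldsymbol\psi(\mathbf g)\in\operatorname{conv}V_P$;
- every point of $V_P$ equals $\boldsymbol\psi(\mathbf g)$ for some $\mathbf g$;
- $V_{P'}\subseteq V_P$ for all $P'$ sufficiently close to $P$.

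Let $B=[m-1]$, $n=m-1$ and $v=\mathbf 1_B-ne_m$. Choose $\rho>0$ so small that $q=\mathbf u+\rho v$ has positive entries and $V_q\subseteq V_{\mathbf u}$. Let $Q$ be the set of minimizers of $R_q$. It is nonempty, convex and invariant under $\mathfrak S_B$, and $E_{\mathbf u}=0$ on it.

Apply Lemma 12 to the tie $(\mathbf u,[m])$. By (4), on $Q$ we have

$$
H(q)=H(\mathbf u)+\rho\sum_cv_c\,a(g_c).
$$

Hence $\sum_cv_ca(g_c)$ is constant on the affine hull $\operatorname{aff}Q$.

The kinks divide the score space into finitely many relatively open convex faces. The function $R_q$ is affine on each face, so $Q$ is a union of faces. A face of largest dimension in $Q$ has the same affine hull as $Q$. Thus $\operatorname{aff}Q$ is the intersection of the kinks that contain $Q$, or the whole space if there are none.

Fix $\mathbf g\in Q$ and $i\in B$, and form $\mathbf y^\pm$ as in Lemma 11. Let $\{L=0\}$ be a kink containing $Q$, with $L$ affine. In case (a), $L$ omits a class of $B$. In case (b), it either omits such a class or depends only on differences within $B$. Lemma 11 with $f=|L|$ gives $L(\mathbf y^\pm)=0$. Therefore $\mathbf y^\pm\in\operatorname{aff}Q$, and

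$$
0=\sum_cv_c\,a(y_c^+)-\sum_cv_c\,a(y_c^-)=\frac{2n}{(n-1)^2}\,a(g_i-\bar g).
$$

This holds for every $i\in B$, so (4) gives $\psi_1(\mathbf g)=\dots=\psi_{m-1}(\mathbf g)$. The equations $R_{\mathbf u}(\mathbf g)=H(\mathbf u)$ and $R_q(\mathbf g)=H(q)$ now determine the vector $\boldsymbol\psi(\mathbf g)$.

It follows that $V_q$ is a single point. Hence $V_P=V_q$, and $Q$ is the set of minimizers of $R_P$, for all $P$ near $q$. Each class of $B$ is uniquely most probable at points arbitrarily close to $q$. □

## Appendix C. The proof of Theorem 6 and Proposition 5

### C.1. The upper bound

**Lemma 14.** *Let the loss be symmetric of width $k$. Let $(P,B\cup\{l\})$ be a tie, where $l\notin B$ and $n=|B|>k$. For every $0<s\le1/(4m^3)$ there is a tie $(q,B)$ with*

$$
\Gamma_{q,B}(s^2)\le33m^6s^2\,\Gamma_{P,B\cup\{l\}}(s).
$$

**Proof.** Write $\Gamma=\Gamma_{P,B\cup\{l\}}(s)$ and set

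$$
\varepsilon=s^2,\qquad v=\mathbf 1_B-ne_l,\qquad h=n^2\varepsilon,\qquad N=\Big\lfloor\frac{s}{4nh}\Big\rfloor.
$$

Since $s/(4nh)=1/(4n^3s)\ge1$, we have $N\ge1/(8n^3s)$.

We first find a point at which $H$ bends little in direction $v$. The function $F(t)=H(P)-H(P+tv)$ is convex with $F(0)=0$. By Lemma 13 and the definition of $\Gamma$, it takes values in $[0,\Gamma]$ for $0\le t\le s/n$. Its second differences with step $h$ at the points $h,2h,\dots,Nh$ have sum at most

$$
F((N+1)h)-F(Nh)\le\frac{F(2Nh)-F(Nh)}{N}\le\frac\Gamma N.
$$

So for some $\rho\in\{h,\dots,Nh\}$, the vector $q=P+\rho v$ satisfies

$$
H(q)-\frac{H(q+hv)+H(q-hv)}2\le\frac\Gamma{2N^2}\le32m^6s^2\Gamma. \tag{5}
$$

As $n\rho\le s/4$, the pair $(q,B)$ is a tie.

Next we compare direction $v$ with the directions inside $B$. Take $a$ from Lemma 12 for the tie $(P,B\cup\{l\})$. Fix $w\in Z_B$ with $\|w\|_\infty\le\varepsilon$ and any $\mathbf g$, and put $\tau=\max_{i\in B}|a(g_i-\bar g)|$. By (4),

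$$
R_{q+w}(\mathbf g)\ge R_q(\mathbf g)-n\varepsilon\tau-m\varepsilon E_P(\mathbf g). \tag{6}
$$

Form $\mathbf y^\pm$ using an index $i$ that attains $\tau$. After exchanging their names if necessary,

$$
\sum_cv_c\,a(y_c^+)-\sum_cv_c\,a(y_c^-)=\frac{2n\tau}{(n-1)^2}\ge\frac{2\tau}n.
$$

Every term of the loss omits a class of $B$. Lemma 11 therefore gives

$$
R_q(\mathbf y^+)+R_q(\mathbf y^-)\le2R_q(\mathbf g),\qquad E_P(\mathbf y^+)+E_P(\mathbf y^-)\le2E_P(\mathbf g).
$$

Using (4) with the vector $v$, and then (6), we obtain

$$
\begin{aligned}
\frac{H(q+hv)+H(q-hv)}2&\le\frac{R_{q+hv}(\mathbf y^-)+R_{q-hv}(\mathbf y^+)}2\\
&\le R_q(\mathbf g)-\frac{h\tau}n+hmn\,E_P(\mathbf g)\\
&\le R_{q+w}(\mathbf g)+m^4\varepsilon E_P(\mathbf g).
\end{aligned} \tag{7}
$$

Now choose $\mathbf g$ with $E_{q+w}(\mathbf g)\le\zeta$. The vector $w'=\rho v+w$ satisfies $\|2w'\|_\infty\le s$. By Lemma 13,

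$$
R_P(\mathbf g)=2R_{P+w'}(\mathbf g)-R_{P+2w'}(\mathbf g)\le2H(P)+2\zeta-H(P+2w').
$$

Thus $E_P(\mathbf g)\le\Gamma+2\zeta$. Combining (5) and (7) and letting $\zeta\to0$ gives

$$
H(q)-H(q+w)\le(32m^6+m^4)s^2\Gamma.\qquad\square
$$

To prove (2), put $s=\varepsilon^{2^{-\nu}}\le1/(4m^3)$. If $\|w\|_\infty\le s$, then $\mathbf u+w\ge(1-ms)\mathbf u$ in every coordinate. Since the loss is nonnegative, $\Gamma_{\mathbf u,[m]}(s)\le msH(\mathbf u)$.

Apply Lemma 14 $\nu$ times, at the scales $s,s^2,s^4,\dots$. This is allowed because $m-\nu\ge k+1$. Each application multiplies the ratio of $\Gamma$ to the square of its argument by at most $33m^6$. We reach a tie $(q,B)$ with

$$
\frac{\Gamma_{q,B}(\varepsilon)}{\varepsilon^2}\le(33m^6)^\nu\,\frac{mH(\mathbf u)}s.
$$

Lemma 13 now gives (2). □

### C.2. A building block and the proof of Proposition 5

We first define our losses for scores in a unit cube. They will be sums of nonnegative terms of two kinds: convex piecewise linear terms, and squares $x^2$ or $(x-1)^2$ of single coordinates.

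To extend such a loss to all scores, keep the same formulas and add $M\operatorname{dist}(x,[0,1])$ for each coordinate $x$. Here $M$ is a Lipschitz constant of the piecewise linear part for the $\ell_1$ norm. Clipping the scores to the cube then does not increase any $\psi_c$. The extension is therefore nonnegative, and it preserves convexity, symmetry and width. We decode after clipping, so it suffices to work in the cube.

For $z,x\in[0,1]^m$ define the width-2 function

$$
W_c(z,x)=\sum_{j=1}^m(x_j-x_c+2z_c+2z_j-3)_+.
$$

Its Lipschitz constant in $z$, for the $\ell_1$ norm, is at most $2(m+1)$.

Given $P$ and a nonempty set $B$ of size $n$, put

$$
b_j=nP_j-\sum_{c\in B}P_c\quad(j\in B),\qquad b_j=0\quad(j\notin B),\qquad b_*=\max_{j\in B}b_j.
$$

When $z=\mathbf 1_B$, a summand of $W_c$ equals $1+x_j-x_c$ if $c,j\in B$ and vanishes otherwise. Hence

$$
\sum_cP_cW_c(\mathbf 1_B,x)=\text{const}-\sum_jb_jx_j. \tag{8}
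$$

For $i\in B$ write $\Delta_i=\max_{j\in B}P_j-P_i$. Then

$$
b_*-b_i=n\Delta_i,\qquad\Delta_i\le\sum_{j\in B}\Delta_j=b_*\le m. \tag{9}
$$

Finally, define

$$
U_c(z,x)=W_c(z,x)+m\sum_{S\subseteq[m],\,|S|=k}\Big(\sum_{j\in S}x_j-1\Big)_+.
$$

**Lemma 15.** *Let $|B|\le k+1$, and let $i$ maximize $x_j$ over $j\in B$. Then $\sum_cP_cU_c(\mathbf 1_B,x)$ exceeds its minimum over the cube by at least $\Delta_i$.*

**Proof.** Put $\mu=\min_{j\in B}x_j$ and $X=\sum_{j\in B}(x_j-\mu)$. At most $k$ summands of $X$ are nonzero, so the penalty in $U_c$ is at least $m(X-1)_+$.

At the unit vector of a most probable class of $B$, the penalty vanishes and (8) equals $\text{const}-b_*$. Since $\sum_jb_j=0$, the excess at $x$ is at least

$$
b_*(1-X)+\sum_{j\in B}(b_*-b_j)(x_j-\mu)+m(X-1)_+.
$$

By (9) and $x_i-\mu\ge X/n$, this is at least $\Delta_i(1-X)_++\Delta_iX\ge\Delta_i$. □

Take $B=[m]$ and $k=m-1$. The loss of Proposition 5 is the extension of $U_c(\mathbf 1_{[m]},\cdot)-1$ with $M=m^2$. A largest score remains largest after clipping, so Lemma 15 proves the proposition. Dividing that loss by $\psi_c(\mathbf 0)=m-1$ proves Theorem 6(ii) for $J=0$.

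### C.3. The construction for $J\ge1$

Set

$$
t=\varepsilon^{2^{-J}},\qquad A_\nu=t^{2^\nu-1},\qquad\gamma_\nu=8m^2t^{2^\nu},\qquad\zeta=\frac{\varepsilon^2}{400m^3t}.
$$

Then $A_\nu\gamma_\nu=8m^2A_{\nu+1}$ and $A_J=\varepsilon/t$. Also $\zeta\le\varepsilon$, so

$$
2m\sqrt\zeta\le8m^2\sqrt\varepsilon\le\gamma_\nu\qquad(\nu<J). \tag{10}
$$

**The loss.** Take the complete $m$-ary tree of depth $J$. Each node has two vectors $z,x\in[0,1]^m$. At the root, $z$ is the constant $\mathbf 1_{[m]}$. All the other vectors are scores, with the $j$th coordinate belonging to class $j$.

Consider a node at depth $\nu<J$ whose children have $z$-vectors $z^1,\dots,z^m$. It contributes to $\psi_c$ the expression

$$
A_\nu\Big[W_c(z,x)+3m\gamma_\nu\sum_jx_j^2\Big]+A_\nu\sum_{p=1}^m\Big[W_c(z,z^p)+4p\gamma_\nu\sum_jz_j^p\Big]. \tag{11}
$$

A node at depth $J$ contributes $A_JU_c(z,x)$. We add one further score vector $\hat P\in[0,1]^m$, which contributes $\|\hat P-e_c\|_2^2$.

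The resulting loss is symmetric and has width $k$. Evaluating it at zero gives $H(\mathbf u)\le m(m+1)+1\le2m^2$.

**The decoder.** Start at the root with $B=[m]$. At a node of depth $\nu<J$, compute $\hat b$ from $\hat P$ and $B$ by the formula for $b$. If $\max_j\hat b_j<(4m+2)\gamma_\nu$, stop.

Otherwise, note that at most $m-1$ of the $\hat b_j$ are positive. So there is $p\in[m]$ such that $|\hat b_j-4p\gamma_\nu|\ge2\gamma_\nu$ for all $j$. Move to child $p$ for the least such $p$, and replace $B$ by

$$
B'=\{j:\hat b_j>4p\gamma_\nu\}.
$$

This is a nonempty proper subset of $B$, because $\sum_{j\in B}\hat b_j=0$.

Always stop at depth $J$. At the stopping node, output a class $i\in B$ with largest $x_i$.

**The analysis.** Suppose $E_P(\mathbf g)\le\zeta$. We show that $\max_cP_c-P_i<\varepsilon$.

The vector $\hat P$ occurs only in the squared loss, so $\|\hat P-P\|_2^2\le\zeta$. By (10), $\|\hat b-b\|_\infty\le\gamma_\nu$ at each visited node of depth $\nu<J$. At each move we therefore have

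$$
B'=\{j:b_j>4p\gamma_\nu\},\qquad|b_j-4p\gamma_\nu|\ge\gamma_\nu\quad\text{for all }j. \tag{12}
$$

In particular, every set along the path contains the most probable classes. So it suffices to prove $\Delta_i<\varepsilon$ at the stopping node.

Going down the path from the root, replace each $z$-vector by the indicator vector of its set. We claim that this does not increase the risk. Suppose a parent already has $z=\mathbf 1_B$, and we replace $z^p$ by $\mathbf 1_{B'}$. By (8) and (12), the parent's contribution to the risk falls by at least $A_\nu\gamma_\nu\|z^p-\mathbf 1_{B'}\|_1$.

The only other contribution containing $z^p$ is that of the child. It has at most $m+1$ copies of $W_c$, so it rises by at most

$$
2(m+1)^2A_{\nu+1}\|z^p-\mathbf 1_{B'}\|_1\le A_\nu\gamma_\nu\|z^p-\mathbf 1_{B'}\|_1.
$$

This proves the claim.

After these replacements, the stopping node has $z=\mathbf 1_B$, and its vector $x$ is unchanged. This $x$ occurs at no other node. The part of the risk that contains $x$ is therefore within $\zeta$ of its minimum over $x$. There are two cases.

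**Case 1.** The stopping depth is $J$. Then $|B|\le m-J=k+1$, and Lemma 15 gives $\Delta_i\le\zeta/A_J<\varepsilon$.

**Case 2.** The stopping depth is $\nu<J$. Put $\beta=3m\gamma_\nu$. The stopping rule gives $b_*\le(4m+3)\gamma_\nu\le2\beta$. By (8) and (11), the relevant part of the risk is

$$
\text{const}+A_\nu\sum_j(\beta x_j^2-b_jx_j).
$$

Its minimizer on the cube is $x_j^*=(b_j)_+/(2\beta)$, and strong convexity gives $A_\nu\beta\|x-x^*\|_2^2\le\zeta$. Since $x_i$ is largest on $B$,

$$
b_*-(b_i)_+\le4\sqrt{\zeta\beta/A_\nu}=\sqrt{384m^3t\zeta}<\varepsilon.
$$

By (9), $\Delta_i\le\min\{b_*,b_*-b_i\}=b_*-(b_i)_+$. Hence $\Delta_i<\varepsilon$.

We have shown that $\delta(\varepsilon)\ge\zeta$. Dividing the loss by $2m^2$ completes the proof of Theorem 6. □

## Appendix D. Comparison losses

### D.1. The proof of Theorem 7

The loss is invariant under common shifts. Averaging over permutations therefore shows that $\psi_c(\mathbf 0)=H(\mathbf u)$ for all $c$. Lemma 12, applied to the tie $(\mathbf u,[m])$, gives a real number $a_0$ with

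$$
\psi_c(\mathbf g)\ge H(\mathbf u)+a_0\Big(g_c-\frac1m\sum_jg_j\Big). \tag{13}
$$

If $a_0=0$, then $H$ is constant, and Lemma 13 gives $\delta(\varepsilon)=0$ for $\varepsilon\le1/m$. Otherwise, since the decoder is arbitrary, we may change the sign of all scores if necessary and assume $a_0<0$. Put $\kappa=-a_0(m-1)/m>0$ and $B=[m-1]$.

For $0<\lambda<1/m$ define

$$
q_\lambda=\frac{\mathbf u-\lambda e_m}{1-\lambda},\qquad K(t)=\psi_m(t\mathbf 1_B),\qquad F_\lambda(t)=(1-\lambda)R_{q_\lambda}(t\mathbf 1_B).
$$

Then $(q_\lambda,B)$ is a tie, and

$$
F_\lambda(t)=R_{\mathbf u}(t\mathbf 1_B)-\lambda K(t)=(1-m\lambda)R_{\mathbf u}(t\mathbf 1_B)+\lambda(m-1)\psi_1(t\mathbf 1_B).
$$

By (13) and convexity,

$$
K(t')-K(t)\ge\kappa(t'-t)\quad(t'\ge t\ge0),\qquad F_\lambda(t)\ge F_\lambda(0)+\lambda\kappa|t|\quad(t\le0). \tag{14}
$$

Also $F_\lambda\ge(1/m-\lambda)K$, so $F_\lambda$ has a minimizer $t_\lambda\ge0$. Fix one for each $\lambda$. By averaging over $\mathfrak S_B$ and shifting, $t_\lambda\mathbf 1_B$ minimizes $R_{q_\lambda}$.

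We next find a value of $\lambda$ at which $F_\lambda$ grows quadratically. Adding the optimality inequalities for $\lambda<\lambda'$ gives $K(t_\lambda)\le K(t_{\lambda'})$. By (14), the map $\lambda\mapsto t_\lambda$ is nondecreasing, so it has a finite derivative at some $\lambda_*$. Write $t_*=t_{\lambda_*}$ and $F=F_{\lambda_*}$. There are $L,\theta_0>0$ such that

$$
|t_\lambda-t_*|\le L|\lambda-\lambda_*|\qquad\text{whenever }|\lambda-\lambda_*|\le\theta_0.
$$

For $t\ge0$, put $\theta=\min\{\theta_0,|t-t_*|/(2L)\}$ and $\lambda=\lambda_*+\theta\operatorname{sign}(t-t_*)$. Then $t_\lambda$ lies between $t_*$ and $(t+t_*)/2$. Since $F=F_\lambda+(\lambda-\lambda_*)K$,

$$
F(t)-F(t_*)\ge F(t)-F(t_\lambda)\ge(\lambda-\lambda_*)\big[K(t)-K(t_\lambda)\big]\ge\tfrac12\theta\kappa|t-t_*|.
$$

For $t<0$, combine this bound at zero with (14), noting that one of $t_*$ and $|t|$ is at least $|t-t_*|/2$. With $q=q_{\lambda_*}$, we obtain a constant $c_1>0$ such that

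$$
E_q(t\mathbf 1_B)\ge c_1\min\{|t-t_*|^2,|t-t_*|\}\qquad(t\in\mathbb R). \tag{15}
$$

Now take any $\mathbf g$, let $\tau=\max_{i\in B}|g_i-\bar g|$, and form $\mathbf y^\pm$ using a maximizing index. Each term of the loss either omits a class of $B$ or depends only on differences within $B$. Lemma 11 gives $2E_q(\mathbf g)\ge E_q(\mathbf y^+)+E_q(\mathbf y^-)$.

Up to a common shift, $\mathbf y^\pm=t^\pm\mathbf 1_B$ with $|t^+-t^-|=2\tau/(m-2)^2$. By (15), there is $c_2>0$ such that

$$
E_q(\mathbf g)\ge c_2\min\{\tau^2,\tau\}\qquad\text{for all }\mathbf g.
$$

Let $a_1$ be the coefficient from Lemma 12 for the tie $(q,B)$. For $w\in Z_B$ with $\|w\|_\infty\le\varepsilon\le1/(2m)$, inequality (4) gives

$$
R_{q+w}(\mathbf g)-H(q)\ge\tfrac12c_2\min\{\tau^2,\tau\}-m|a_1|\varepsilon\tau.
$$

If also $m|a_1|\varepsilon\le c_2/2$, the right side is at least $-(ma_1\varepsilon)^2/(2c_2)$. Hence $\Gamma_{q,B}(\varepsilon)\le C\varepsilon^2$, and Lemma 13 completes the proof. □

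### D.2. The proof of Proposition 8

Write $\psi_c(\mathbf g)=\sum_{j\ne c}\eta(g_c-g_j)$ with $\eta(z)=T\log(1+e^{(1-z)/T})$. We have $\eta'<0$, $\eta'(0)\le-1/2$ and $0<\eta''\le1/(4T)$.

Let $i$ have the largest score and $l$ the largest probability, and suppose $\Delta=P_l-P_i>0$. Since $\psi_i(\mathbf g)\le\psi_l(\mathbf g)$, exchanging $g_i$ and $g_l$ does not increase $R_P$. By convexity, neither does replacing both by their mean. Call the resulting vector $\mathbf g'$.

The function $F(t)=R_P(\mathbf g'+t(e_l-e_i))$ satisfies

$$
F'(0)=\Delta\Big[2\eta'(0)+\sum_{j\ne i,l}\eta'(g'_l-g'_j)\Big]\le-\Delta,\qquad F''\le\frac{m+2}{4T}.
$$

Thus $E_P(\mathbf g)\ge F(0)-\inf F\ge2T\Delta^2/(m+2)$. □

## Appendix E. General scores and examples

### E.1. The proof of Theorem 9

We use the following consequence of [4, Theorem 5.2A]. For $m\ge9$, a subgroup of the alternating group $\mathfrak A_m$ of index less than $m(m-1)/2$ is either $\mathfrak A_m$ itself or the stabilizer of a point.

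The stabilizer in $\mathfrak A_m$ of a coordinate axis has index at most $d$, so it is one of these subgroups. Each of them is simple and nonabelian, and hence acts on that axis without changing its sign.

Every orbit of axes is therefore either a single fixed coordinate or a copy of $[m]$. In an orbit of the second kind, choose a unit vector $e$ on the axis fixed by the stabilizer of class 1. Orient the $j$th axis by $\sigma e$, where $\sigma$ is any even permutation with $\sigma(1)=j$. This does not depend on the choice of $\sigma$.

The scores now have the block form of Section 1.1, and the loss is symmetric under even permutations. A function of $k$ coordinates involves at most $k$ classes.

The even permutations of $B$ are 2-transitive when $|B|\ge4$. Appendix B uses only sets of size at least $m-1$, and Appendix C.1 uses only sets of size at least $k+1\ge4$. Both proofs, with the lemmas of Appendix A, therefore hold with even permutations in place of $\mathfrak S_B$. This gives (i) and (ii).

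For sharpness, say that $i$ *beats* $j$ if $g_{ij}>0$, or if $g_{ij}=0$ and $i<j$. The conditional risk of (3) is the sum over pairs of

$$
P_i(1-g_{ij})_++P_j(1+g_{ij})_+,
$$

and each pair has its own variable. If $i$ beats $j$, the excess of this pair is at least $(P_j-P_i)_+$.

Let $i$ have the most wins, and let $l\ne i$ be most probable. As Landau [11] observed, either $i$ beats $l$, or $i$ beats a class that beats $l$. Otherwise $l$ would have more wins than $i$. Summing over these one or two pairs gives $E_P(\mathbf g)\ge P_l-P_i$. □

### E.2. The proof of Proposition 10

Let $l$ be most probable and let $i$ have the largest score. Put $\pi=P_l$ and $\Delta=\pi-P_i$.

(i) The vector with entries $z_j=1+g_j-g_{j+1}$ ranges over all vectors with sum $m$. Taking $z=me_l$ gives $H(P)\le m(1-\pi)$. For the given $\mathbf g$ we have $z_i\ge1$, so

$$
R_P(\mathbf g)=\sum_j(1-P_j)(z_j)_+\ge m(1-\pi)+\Delta.
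$$

(ii) Taking $\mathbf g=(m+\pi)e_l$ gives $H(P)\le(1-\pi)(m+1)-(1-\pi)^2/2$. For the given $\mathbf g$, put $S=\sum_jg_j$ and $\beta=1-\pi+\Delta/m$. Since $(g_i)_+\ge S/m$,

$$
R_P(\mathbf g)\ge\beta S+\tfrac12(S-m-1)^2\ge\beta(m+1)-\tfrac12\beta^2.
$$

Subtracting, and using $\Delta\le\pi$, gives

$$
E_P(\mathbf g)\ge\frac\Delta m\Big(m+\pi-\frac\Delta{2m}\Big)\ge\Delta.\qquad\square
$$
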